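# The Limits of Shrinkage for Ordered Parameters in a Simple Small Area Model

Claude

*Autonomous unpublished manuscript*

*Abstract:* Malinovsky and Rinott proposed predicting $m$ ordered area effects by shrinking the ordered observations toward their mean, and gave a range of shrinkage factors that cannot increase the total squared error risk. We determine how far this range can be extended as $m\to\infty$, for any fixed continuous error distribution with a finite fourth moment. The margin by which their range passes the usual BLUP factor is asymptotically exact if and only if the ratio of the effect and error standard deviations is $o(m^{1/3})$. We also find the exact asymptotic margin in the remaining cases. The main tool is a lower bound of order $m^{1/3}$, with a sharp constant, on the risk of the ordered observations. For fixed effects and normal errors of known variance, it yields an ordered version of Baranchik's theorem: the range of shrinkage constants that give domination ends at $m+\frac32(2\pi m)^{1/3}+o(m^{1/3})$, against $2(m-3)$ for unordered parameters.

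*Key words and phrases:* Fisher information, James–Stein estimator, lower bound, order statistics, shrinkage.

## 1. Introduction

We ask how much shrinkage can safely be applied when ordered parameters are predicted under quadratic loss. The setting is the small area model of Malinovsky and Rinott (2010; henceforth MR),

$$y_i=\theta_i+e_i,\qquad \theta_i=\mu+u_i,\qquad i=1,\dots,m. \tag{1.1}$$

The $u_i$ are iid from $F$, with mean zero and variance $\sigma_u^2>0$. The $e_i$ are iid from $G$, with mean zero, and are independent of the $u_i$. The error variance is known, and we choose units in which it equals one. We also consider *fixed effects*, where $\boldsymbol\theta=(\theta_1,\dots,\theta_m)$ is an arbitrary nonrandom vector. In both cases the targets are $\theta_{(1)}\le\dots\le\theta_{(m)}$.

MR compared the predictors $\gamma y_{(i)}+(1-\gamma)\bar y$ with the naive predictor $y_{(i)}$, whose loss is

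$$D=\sum_{i=1}^m\big(y_{(i)}-\theta_{(i)}\big)^2 .$$

They obtained a range of $\gamma$ in which shrinkage does no harm, and bounds on the optimal $\gamma$. How far these results can be improved depends on how small $ED$ can be. Sorting removes noise, so $ED\le m$, and the more noise it removes, the less room is left for shrinkage.

We show that, for continuous $G$ with a finite fourth moment, the least possible value of $ED$ is asymptotic to

$$\tfrac32\,(2\pi^2\beta^2m)^{1/3}. \tag{1.2}$$

Here $\beta=E|e_1|$ when we minimize over distributions $F$ of any variance, and $\beta=\frac12E|e_1-e_2|$ when we minimize over fixed vectors.

Informally, two costs compete. Suppose the parameters are spread smoothly over an interval of length $\ell$. The errors push the order statistics outward, producing a total squared bias of at least about $\pi^2m/\ell^2$. Random crossings between parameters and observations cost about $\beta$ per unit length. Minimizing $\pi^2m/\ell^2+\beta\ell$ gives (1.2). The lower bound must also cover discrete, clustered and sparse configurations, and most of our work is devoted to this.

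We also solve the problem with $\sigma_u$ prescribed, which gives asymptotically exact versions of Theorems 3 and 4 of MR. For normal errors and fixed effects, (1.2) determines which James–Stein rules still dominate the observations after both are sorted. For large $m$, the positive-part rule with Stein's constant $m-3$ does, but raising the constant by $3m^{1/3}$ destroys the domination.

Reduced shrinkage for ensembles of parameters goes back to Louis (1984) and Ghosh (1992); see also the review by Pfeffermann (2013). Kubokawa and Strawderman (2013) study domination by such constrained estimators under an unordered loss. Rigollet and Weed (2019) and Durot and Mukherjee (2024) give worst-case rates in related deconvolution problems, whereas our question is governed by the best case.

The two costs above have been studied separately. Jochmans and Weidner (2019) compute the leading bias of quantiles of noisy draws from a fixed smooth distribution. The fluctuation term is that of a tagged particle in Harris (1965) and Dürr, Goldstein and Lebowitz (1985), and its dependence on whether the initial positions are fixed or random is discussed by Leibovich and Barkai (2013). The squared sine density that appears below is the classical minimizer of Fisher information on an interval, as in Bickel (1981). We are not aware of earlier work that minimizes the risk over all configurations, or that finds the resulting thresholds.

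Section 2 reduces the comparison of predictors to the study of $D$. Section 3 treats known $\sigma_u$. Section 4 treats shrinkage factors estimated from the data. The proofs are in Section 5.

## 2. Predictors

Write $\sigma_y^2=\sigma_u^2+1$, $\gamma^*=\sigma_u^2/\sigma_y^2$, $S=\sum(y_i-\bar y)^2$ and $T=\sum(\theta_i-\bar\theta)^2$.

### 2.1 Unordered parameters

The best linear unbiased predictor (BLUP) of $\theta_i$ is $\gamma y_i+(1-\gamma)\bar y$ with $\gamma=\gamma^*$. For every $F$ and $G$, the choice $1-\gamma=t(1-\gamma^*)$ is at least as good as $y_i$ exactly when $0\le t\le2$.

There is a parallel result for fixed effects and normal errors. Let $\gamma=1-\psi(S)/S$, with $\psi$ nondecreasing. By the theorem of Baranchik (1970), applied in dimension $m-1$, this rule is at least as good as $\mathbf y$ whenever $0\le\psi\le2(m-3)$. In both cases the standard amount of shrinkage may be doubled.

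### 2.2 Ordered parameters

For real $\gamma$ put

$$\mathcal L(\gamma)=\sum_{i=1}^m\big(\gamma y_{(i)}+(1-\gamma)\bar y-\theta_{(i)}\big)^2,\qquad R_F(\gamma)=E\mathcal L(\gamma).$$

Let $Q=D-m\bar e^{\,2}$. This is the squared distance between the vectors $(y_{(i)}-\bar y)$ and $(\theta_{(i)}-\bar\theta)$. Expanding the square gives

$$D-\mathcal L(\gamma)=(1-\gamma)\{S-T+Q-(1-\gamma)S\}. \tag{2.1}$$

Under (1.1) we have $ES=(m-1)\sigma_y^2$, $E(S-T)=m-1$ and $EQ=ED-1$. Hence the minimizer $\gamma^o$ of $R_F$ satisfies

$$\frac{1-\gamma^o}{1-\gamma^*}=\frac12+\frac{ED-1}{2(m-1)}, \tag{2.2}$$

and $R_F(\gamma)\le R_F(1)$ exactly when $2\gamma^o-1\le\gamma\le1$. These formulas rearrange the calculations of MR.

Fix $G$, and let $r_m(\sigma_u)$ be the infimum of $ED$ over all $F$ with variance $\sigma_u^2$. Unless stated otherwise, extrema over $F$ refer to this class. Call $\gamma$ *safe* if $R_F(\gamma)\le R_F(1)$ for all such $F$. By (2.2), the safe values form the interval $[\gamma^*-\Delta_m,\,1]$, where

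$$\Delta_m=(1-\gamma^*)\frac{r_m(\sigma_u)-1}{m-1},\qquad\text{and}\qquad \sup_F\gamma^o=\frac{1+\gamma^*-\Delta_m}{2}. \tag{2.3}$$

In this notation, Theorem 3 of MR and the upper bound in their Theorem 4 both say that

$$\Delta_m\ge(1-\sqrt{\gamma^*})^2-\frac{2\sqrt{\gamma^*}(1-\sqrt{\gamma^*})}{m-1}. \tag{2.4}$$

The infimum $r_m(\sigma_u)$ is unchanged if variances smaller than $\sigma_u^2$ are allowed. To see this, replace $F$ by $(1-p)F+p(\delta_a+\delta_{-a})/2$, choosing $a$ to bring the variance up to $\sigma_u^2$. The rearrangement inequality gives $D\le\sum e_i^2$, so $ED$ changes by at most $m^2p$, and $p$ is arbitrary. In particular, $r_m$ is nonincreasing.

Applied to $F=\delta_0$, for which $ED=m$, the same construction gives $\inf_F\gamma^o=\gamma^*$. Thus the lower bound $\gamma^o\ge\gamma^*$ of MR is exact for every $m$, and it remains to find $\Delta_m$.

## 3. Main results, known variances

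### 3.1 General error distribution

We use the following assumption.

**(A)** $G$ is a continuous distribution function, not depending on $m$, with mean zero, variance one and a finite fourth moment.

Set $\beta_1=E|e_1|$ and $\beta_0=\int G(1-G)\,dx=\frac12E|e_1-e_2|$. For $\beta>0$ and $0<\tau\le\infty$ define

$$\Psi_\beta(\tau)=\inf\Big\{\int_0^\ell h'(x)^2\,dx+\beta\ell\Big\}.$$

The infimum is over $\ell>0$ and absolutely continuous $h$ with $h(0)=h(\ell)=0$, such that $h^2$ is a probability density on $[0,\ell]$ with variance at most $\tau^2$.

Wirtinger's inequality gives $\int h'^2\ge\pi^2/\ell^2$, with equality for $h^2=(2/\ell)\sin^2(\pi x/\ell)$. Therefore

$$\Psi_\beta(\infty)=\kappa(\beta):=\tfrac32(2\pi^2\beta^2)^{1/3},$$

attained at $\ell_*=(2\pi^2/\beta)^{1/3}$. The minimizing density has variance $\tau_*^2=\ell_*^2\{1/12-1/(2\pi^2)\}$, so $\Psi_\beta(\tau)=\kappa(\beta)$ for all $\tau\ge\tau_*$. The Cramér–Rao inequality gives $\int h'^2\ge1/(4\tau^2)$. Combining it with Wirtinger's inequality, which excludes small $\ell$, shows that $\Psi_\beta(\tau)>1/(4\tau^2)$.

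**Theorem 1.** *Assume* (1.1) *and* (A). *Let $m\to\infty$, with $\sigma_u$ allowed to depend on $m$.*

1. *If $\sigma_u/m^{1/3}\to0$, then*
$$r_m(\sigma_u)\sim m(\sigma_y-\sigma_u)^2,\qquad \Delta_m\sim(1-\sqrt{\gamma^*})^2 .$$
2. *If $\sigma_u/m^{1/3}\to\tau\in(0,\infty]$, then*
$$r_m(\sigma_u)\sim\Psi_{\beta_1}(\tau)\,m^{1/3},\qquad \Delta_m\sim\Psi_{\beta_1}(\tau)(1-\gamma^*)\,m^{-2/3}.$$

In the first case the two sides of (2.4) are asymptotically equivalent. In the second, $\Delta_m/(1-\sqrt{\gamma^*})^2$ tends to $4\tau^2\Psi_{\beta_1}(\tau)\in(1,\infty]$. Hence (2.4) is asymptotically exact if and only if $\sigma_u=o(m^{1/3})$.

For normal errors, $\kappa(\beta_1)=\frac32(4\pi)^{1/3}$ and $\tau_*\approx0.53$. As an indication of scale, $\sigma_u=\tau_*m^{1/3}$ corresponds to $\gamma^*\approx0.86$ when $m=100$.

The range $0\le t\le2$ of Section 2.1 has the following counterpart.

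**Corollary 1.** *Under* (A), *the choice $1-\gamma=t(1-\gamma^*)$ is safe for every $\sigma_u$ if and only if $0\le t\le t_m$, where*
$$t_m=1+\{\kappa(\beta_1)+o(1)\}\,m^{-2/3}.$$

We also obtain a sharp lower bound for the whole class of MR predictors.

**Corollary 2.** *Under* (A), *if $\sigma_u/m^{1/3}\to\tau\in(0,\infty)$, then*
$$\inf_F\inf_\gamma R_F(\gamma)\sim\Big\{\Psi_{\beta_1}(\tau)-\frac1{4\tau^2}\Big\}m^{1/3}.$$

Theorem 1 rests on two lemmas, which also cover fixed effects. The first is the lower bound.

**Lemma 1.** *Assume* (A), *and let $0<\tau\le\infty$. For any sequence of distributions $F$ with $\limsup\sigma_u/m^{1/3}\le\tau$,*
$$\liminf m^{-1/3}ED\ge\Psi_{\beta_1}(\tau).$$
*For any sequence of fixed vectors $\boldsymbol\theta$, $\liminf m^{-1/3}ED\ge\kappa(\beta_0)$.*

The second supplies matching examples. Call a density $f=h^2$ on $[0,\ell]$ *regular* if $h$ is smooth on $[0,\ell]$, positive in the interior, and zero with nonzero derivative at both endpoints.

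**Lemma 2.** *Assume* (A), *let $f=h^2$ be regular, and let $L\to\infty$ with $L=O(m^{1/3})$. If the $\theta_i$ are iid with density $f(x/L)/L$, then*
$$ED\le(1+o(1))\Big\{\frac m{L^2}\int h'^2+\beta_1\ell L\Big\}.$$
*If instead $\theta_i$ is the $(i-\frac12)/m$ quantile of this density, the bound holds with $\beta_0$ in place of $\beta_1$.*

### 3.2 Normal errors and fixed variances

When $\sigma_u$ is fixed, Theorem 1 and (2.3) give $\sup_F\gamma^o\to\sqrt{\gamma^*}$, the factor that MR recommend. For normal errors we can find the next term.

**Theorem 2.** *Let $G$ be standard normal and let $\sigma_u>0$ be fixed. As $m\to\infty$,*
$$\inf_F\inf_\gamma R_F(\gamma)\sim2\sigma_u^2\log\log m,\qquad \sqrt{\gamma^*}-\sup_F\gamma^o\sim\sqrt{\gamma^*}\,\frac{\log\log m}{m}.$$
*The least risk is attained asymptotically by normal $F$ and $\gamma=\sqrt{\gamma^*}$.*

Normal distributions are least favorable for unordered parameters (Schwarz (1987)). In the setting of Theorem 2, normal $F$ is asymptotically the most favorable distribution for the MR predictors.

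**Remark.** For the upper bound we use Theorem 1 of Berthet and Fort (2020). It states that if $\Phi_m$ is the empirical distribution of $m$ iid standard normal variables and $W_2$ is the quadratic Wasserstein distance, then

$$m\,EW_2^2(\Phi_m,\Phi)\sim\log\log m. \tag{3.1}$$

Theorem 5 in the arXiv version of that paper asserts a finite limit for two correlated normal samples, which is at odds with the growth in our Theorem 2. That assertion rests on the finiteness of $\int P(a\le x<z)/\varphi(x)\,dx$, where $(a,z)$ is a nondegenerate pair of correlated standard normal variables and $\varphi$ is the normal density. The calculation in Section 5.4 shows that this integrand is asymptotic to $1/|x|$, so the integral diverges. The proof of (3.1) does not involve that assertion.

## 4. Unknown variance of the effects

When $\sigma_u$ is unknown, $\gamma$ is estimated from $S$. We then ask for improvement at every fixed $\boldsymbol\theta$, which implies improvement under every $F$. Put $w_m=\inf_{\boldsymbol\theta\in\mathbb R^m}E_{\boldsymbol\theta}D$.

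**Theorem 3.** *Under* (A), *$w_m\sim\kappa(\beta_0)m^{1/3}$. For normal errors, $w_m\sim\frac32(2\pi m)^{1/3}$.*

Let $\psi$ be nondecreasing on $[0,\infty)$, with $0\le\psi(s)\le s$ and $c=\lim_{s\to\infty}\psi(s)\in(0,\infty)$. Consider the sorted Baranchik estimator

$$\hat\theta^{\,\psi}_{(i)}=\bar y+\Big(1-\frac{\psi(S)}S\Big)(y_{(i)}-\bar y).$$

We say that it *dominates* the naive estimator if $E_{\boldsymbol\theta}\sum(\hat\theta^{\,\psi}_{(i)}-\theta_{(i)})^2<E_{\boldsymbol\theta}D$ for all $\boldsymbol\theta$.

**Theorem 4.** *Let the errors be standard normal, let $m\ge7$, and let $\psi$ be as above. Put $\kappa_0=\frac32(2\pi)^{1/3}\approx2.77$.*

1. *If $c\le m-4$, then $\hat\theta^{\,\psi}$ dominates the naive estimator.*
2. *For every $\varepsilon>0$ there is an $m_0$, depending only on $\varepsilon$, such that $\hat\theta^{\,\psi}$ dominates the naive estimator whenever $m\ge m_0$ and $c\le m+(\kappa_0-\varepsilon)m^{1/3}$.*
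3. *If $c>m-5+w_{m-1}$, then $\hat\theta^{\,\psi}$ has strictly larger risk than the naive estimator at some $\boldsymbol\theta$. In particular, for every $\varepsilon>0$ and all sufficiently large $m$, this holds whenever $c\ge m+(\kappa_0+\varepsilon)m^{1/3}$.*

The choice $\psi(s)=\min(s,m-3)$ gives the sorted positive-part James–Stein estimator. The choice $\psi(s)=\min(s,m-1)$ gives the MR predictor with their plug-in estimate of $\gamma^*$. By Part 2, both dominate for large $m$, although our proof does not give a numerical value of $m_0$. By Part 3, nearly all of the upper half of Baranchik's range is lost.

## 5. Appendix: Proofs

The letter $C$ denotes constants that may change from line to line and do not depend on $m$. All losses are invariant under a common shift of the $\theta_i$, so we center the effects whenever convenient.

### 5.1 Proofs of Theorems 1 and 3, and of the corollaries

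We use Lemmas 1 and 2, which are proved in the next two subsections.

The infimum $\Psi_\beta(\tau)$ is approached by regular densities of variance strictly less than $\tau^2$. Indeed, given a competitor $h$, replace it by $|h|$ and contract the density slightly. Then approximate $h$ in the Sobolev norm $H^1$ by a nonnegative smooth function supported in the interior. Finally, add a small positive multiple of $\sin(\pi x/\ell)$ and normalize.

**Proof of Theorem 1.** By (2.3) it suffices to treat $r_m$. In Part 2 the lower bound is Lemma 1. The upper bound follows from Lemma 2 with $L=m^{1/3}$, the approximation above, and the fact that smaller variances are allowed in $r_m$.

In Part 1, take $\mu=0$. The triangle inequality gives

$$(ED)^{1/2}\ge\Big(E\sum y_i^2\Big)^{1/2}-\Big(E\sum\theta_i^2\Big)^{1/2}=\sqrt m\,(\sigma_y-\sigma_u).$$

For the upper bound we may pass to a subsequence on which $\sigma_u\to s\in[0,\infty]$. If $s=0$, the bound $r_m\le m$ suffices.

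Suppose $s=\infty$. Cutting off the square root of a normal density, and approximating as above, gives a regular density with variance at most one and $\int h'^2\le\frac14+\varepsilon$. Lemma 2 with $L=\sigma_u=o(m^{1/3})$ yields $r_m\le(\frac14+\varepsilon+o(1))m/\sigma_u^2$. This suffices, since $(\sigma_y-\sigma_u)^2\sim1/(4\sigma_u^2)$.

Suppose $0<s<\infty$. Take $0<s'<s$ and $\rho=s'/\sqrt{1+s'^2}$. Let $F$ be the law of $\sum_{j\ge1}\rho^je_j'$, with $e_j'$ iid from $G$. Then $F$ has variance $s'^2$, and both $\theta_i$ and $\rho y_i$ have law $F$.

For a fixed law of finite variance, the expected squared $W_2$ distance to its empirical distribution tends to zero (Bobkov and Ledoux (2019), Chapter 2). Hence $E\sum(\rho y_{(i)}-\theta_{(i)})^2=o(m)$, and

$$(ED/m)^{1/2}\le(1-\rho)\sqrt{1+s'^2}+o(1)=\sqrt{1+s'^2}-s'+o(1).$$

Now let $s'\uparrow s$. ∎

**Proof of Corollary 1.** By (2.3), $t_m=1+\{\inf_{\sigma_u}r_m(\sigma_u)-1\}/(m-1)$. Since $r_m$ is nonincreasing, Theorem 1 with $\tau=\infty$ gives the result. ∎

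**Proof of Corollary 2.** By (2.1),

$$R_F(\gamma^o)=ED-\frac{(m-2+ED)^2}{4(m-1)\sigma_y^2}.$$

This is increasing in $ED\in[1,m]$. Substitute $r_m(\sigma_u)\sim\Psi_{\beta_1}(\tau)m^{1/3}$ for $ED$. ∎

**Proof of Theorem 3.** Combine Lemma 1 with Lemma 2, applied to the squared sine density of length $\ell_*$ with $L=m^{1/3}$. For normal errors, $\beta_0=1/\sqrt\pi$. ∎

### 5.2 Proof of Lemma 1

We begin with an inequality valid for every $m$. It uses a test function built from the data, a device familiar from optimal matching (Ajtai, Komlós and Tusnády (1984)).

Let $K$ be a smooth even probability density supported in $[-1,1]$, with distribution function $\mathcal K$. Put $k=\int|K'|$, so that $k\ge2\|K\|_\infty\ge1$. Define

$$X(x)=\sum_i\{\mathcal K(x-\theta_i)-\mathcal K(x-y_i)\},\qquad Y(x)=\sum_iK(x-\theta_i),$$

and let $\lambda=EY$ and $V=\operatorname{Var}X$. We write $|\Omega|$ for the Lebesgue measure of $\Omega$.

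**Lemma 3.** *Let $(\theta_i,y_i)$, $i=1,\dots,m$, be any independent pairs with finite second moments. Let $b$ be a bounded measurable function, and let $\Omega$ be a Borel set on which $\lambda\ge n\ge1$ and $V\le2\lambda$. Put $\epsilon=\|b\|_\infty+2n^{-1/4}$. Then, for an absolute constant $C$,*

$$(1+k\epsilon)\,ED\ \ge\ \int(2b\,EX-b^2\lambda)+\int_\Omega\frac V\lambda-Ck\epsilon|\Omega|. \tag{5.1}$$

**Proof.** Let $v$ be measurable with $|v|\le\epsilon$, and let $\chi$ be a primitive of $K*v$. Then $|\chi''|\le k\epsilon$. With $d_i=y_{(i)}-\theta_{(i)}$, Taylor's formula gives

$$\int vX=\sum_i\{\chi(y_{(i)})-\chi(\theta_{(i)})\}\le\sum_i\chi'(\theta_{(i)})d_i+\tfrac12k\epsilon D .$$

Now $2\chi'd_i\le\chi'^2+d_i^2$, and $\sum\chi'(\theta_i)^2\le\int v^2Y$ by Jensen's inequality. Therefore

$$\int(2vX-v^2Y)\le(1+k\epsilon)D. \tag{5.2}$$

This holds for every realization, so $v$ may be random.

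On $\Omega$ put $W=(X-EX)/\sqrt\lambda$. The centered summands of $X$ are independent and bounded by 2, so

$$E(X-EX)^4\le3V^2+4V, \tag{5.3}$$

and hence $EW^4\le20$. Let $W^*$ be $W1\{|W|\le\lambda^{1/4}\}$ minus its mean. Set $\zeta=W^*/\sqrt\lambda$ on $\Omega$ and $\zeta=0$ elsewhere. Then $E\zeta=0$ and $|\zeta|\le2n^{-1/4}$.

Since $\operatorname{Var}Y\le k\lambda$, the Markov and Cauchy–Schwarz inequalities give, on $\Omega$,

$$E\zeta X\ge\frac V\lambda-\frac{20}{\sqrt\lambda},\qquad E\zeta^2Y\le\frac V\lambda+C\sqrt{\frac k\lambda},\qquad|E\zeta Y|\le\sqrt{2k}.$$

Taking expectations in (5.2) with $v=b+\zeta$ proves (5.1). Fubini's theorem applies because $\int|X|\le\sum|y_i-\theta_i|$ and $\int Y=m$. ∎

**Proof of Lemma 1.** Put $L=m^{1/3}$. Pass to a subsequence on which $ED/L$ tends to its lower limit, which we may assume finite. For random effects take $\mu=0$ and $\beta=\beta_1$. For fixed effects take $\tau=\infty$ and $\beta=\beta_0$. Let $\Lambda$ be the sum of the laws of the $\theta_i$, and fix $K$. Then $\lambda=K*\Lambda$.

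*Step 1: $\Lambda$ is locally almost uniform.* We claim that

$$\|g*\Lambda\|_1=o(m)\quad\text{for every }g\in L^1(\mathbb R)\text{ with }\int g=0. \tag{5.4}$$

We follow the usual argument for Wiener's Tauberian theorem. Suppose first that $g=p-p*G$, where $p$ and $p'$ are integrable and $(p*G)(x)=Ep(x-e_1)$. Then

$$(g*\Lambda)(x)=E\sum_i\{p(x-\theta_{(i)})-p(x-y_{(i)})\},$$

so $\|g*\Lambda\|_1\le\|p'\|_1(m\,ED)^{1/2}=o(m)$.

Any $g$ whose Fourier transform $\hat g$ is smooth and compactly supported away from zero has this form. Indeed, the characteristic function $\hat G$ is $C^2$, and it differs from 1 away from zero because $G$ is continuous. Thus $\hat p=\hat g/(1-\hat G)$ is $C^2$ with compact support, and both $p$ and $p'$ are $O((1+x^2)^{-1})$.

Such $g$ are dense among the integrable functions with zero integral. To see this, take a Schwartz function $\omega$ whose transform is compactly supported and equals 1 near zero, and put $\omega_a(x)=\omega(x/a)/a$. If $g$ is a Schwartz function with zero integral, then $g*\omega_{1/a}-g*\omega_a\to g$ in $L^1$ as $a\to\infty$. Since $\|g*\Lambda\|_1\le m\|g\|_1$, (5.4) follows.

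*Step 2: sparse regions carry little mass.* We claim that, for each fixed $n$,

$$\int_{\{\lambda<n\}}\lambda=o(m). \tag{5.5}$$

Let $A=\{u:\Lambda[u-3,u+3]\le16n\}$. By continuity of $G$, choose $\delta\in(0,1)$ with

$$(16n+1)\sup_xP(|e_1-x|\le\delta)\le\tfrac14.$$

Given $\theta_i=u\in A$, the expected number of parameters in $[u-3,u+3]$ is at most $16n+1$. Also $P(|e_i|>2)\le\frac14$. Hence, with conditional probability at least $\frac12$, the point $y_i$ is farther than $\delta$ from every parameter. Since $D\ge\sum_i\min_j(y_i-\theta_j)^2$, we get $ED\ge\delta^2\Lambda(A)/2$. Thus $\Lambda(A)=o(m)$.

Let $U$ be the uniform density on $[-4,4]$. Where $U*\Lambda>2\lambda$ we have $\lambda\le|(U-K)*\Lambda|$, so by (5.4) this set contributes $o(m)$ to (5.5). At any other $x$ with $\lambda(x)<n$ we have $\Lambda[x-4,x+4]\le16n$, and so $[x-1,x+1]\subset A$. These points contribute at most $\Lambda(A)$. This proves (5.5).

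*Step 3: the cost of fluctuations.* Let $\xi(x)=\mathcal K(x)-\mathcal K(x-e_1)$, $g_1=E\xi$ and $g_2=E\xi^2$. Then $EX=g_1*\Lambda$ and $\int g_1=Ee_1=0$. Moreover,

$$V=\begin{cases}g_2*\Lambda-(EX)^2/m&\text{for random effects,}\\ (g_2-g_1^2)*\Lambda&\text{for fixed effects.}\end{cases}$$

Put $\beta_K=\int g_2$ in the first case and $\beta_K=\int(g_2-g_1^2)$ in the second. Since $(EX)^2/m\le|EX|$, (5.4) gives in both cases

$$\|V-\beta_K\lambda\|_1=o(m). \tag{5.6}$$

Up to sign, $\xi$ is the convolution of $K$ with the indicator of the interval between $0$ and $e_1$. Hence $\beta_K\le E|e_1|\le1$. As the support of $K$ shrinks to zero,

$$\int g_2\to\int|1_{[0,\infty)}-G|=\beta_1,\qquad\int g_1^2\to\int(1_{[0,\infty)}-G)^2=\beta_1-\beta_0 .$$

So $\beta_K\to\beta$, and we may assume $\beta_K>0$.

By (5.5) and (5.6), we can let $n=n_m\to\infty$ so slowly that

$$\Omega=\{\lambda\ge n,\ |V-\beta_K\lambda|\le\lambda/n\}\qquad\text{satisfies}\qquad\int_{\Omega^c}\lambda=o(m).$$

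Then $\int_\Omega V/\lambda\ge(\beta_K-1/n)|\Omega|$, and Lemma 3 with $b=0$ shows that $|\Omega|=O(L)$.

*Step 4: the cost of bias.* We close the gaps in $\Omega$ by the map

$$s(x)=\frac1L\int_0^x1_\Omega(t)\,dt.$$

Let $\nu_m$ be the image under $s$ of the probability measure $\lambda(x)\,dx/m$. It is supported on a closed interval $J_m$ that contains zero and has length $|\Omega|/L$. Along a further subsequence, $J_m$ converges to an interval $J$, and $\nu_m$ converges weakly to a probability measure $\nu$ on $J$.

For random effects, $|s(x)|\le|x|/L$ gives $\int t^2d\nu_m\le(\sigma_u^2+1)/L^2$. Thus in both cases $\nu$ has variance at most $\tau^2$.

Let $w$ be continuously differentiable with compact support, and set $b=w(s)/L$. Then $b$ is Lipschitz, with $b'=1_\Omega\,w'(s)/L^2$ almost everywhere.

The function $H(x)=E(e_1-x)_+-(-x)_+$ is nonnegative, has integral $\frac12$, and satisfies $H'=G-1_{[0,\infty)}$. Hence $EX=-(K*H*\Lambda)'$. Integrating by parts, and applying (5.4) to $2K*H-K$, gives

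$$\int(2b\,EX-b^2\lambda)=\int(b'-b^2)\lambda+o(m/L^2)=L\Big\{\int(w'-w^2)\,d\nu+o(1)\Big\}.$$

The last equality uses $\int_{\Omega^c}\lambda=o(m)$. Lemma 3 now yields

$$\lim ED/L\ \ge\ \beta_K|J|+\sup_w\int(w'-w^2)\,d\nu .$$

Optimizing over multiples of $w$ shows that the last term is at least $I(\nu)/4$, where

$$I(\nu)=\sup\Big\{\frac{(\int w'\,d\nu)^2}{\int w^2\,d\nu}:\ \int w^2\,d\nu>0\Big\}.$$

By Huber (1981, Theorem 4.2 of Chapter 4), if $I(\nu)$ is finite, then $\nu$ has an absolutely continuous density $f$ on $\mathbb R$ and $I(\nu)=\int f'^2/f$. Then $h=\sqrt f$ is absolutely continuous, vanishes outside $J$, and has $\int h'^2=I(\nu)/4$. After a translation it competes in the definition of $\Psi$, so

$$\lim ED/L\ge\Psi_{\beta_K}(\tau)\ge\min(1,\beta_K/\beta)\,\Psi_\beta(\tau).$$

Letting the support of $K$ shrink completes the proof. ∎

### 5.3 Proof of Lemma 2

Let $\beta$ be $\beta_1$ or $\beta_0$ according to the case. Put $q=m/L^3$, which is bounded away from zero. In this proof,

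$$\lambda(x)=\frac mLf(x/L),\qquad M(x)=\int_{-\infty}^x\lambda,\qquad J=[0,\ell L].$$

For $x\in J$, let $t=t(x)$ be the distance from $x$ to the nearer endpoint. Regularity gives

$$C^{-1}qt^2\le\lambda\le Cqt^2,\qquad|\lambda'|\le Cqt,$$

and $\lambda'$ is Lipschitz on $\mathbb R$ with constant $Cq$.

*Step 1: an integral formula for the loss.* Let $\tilde y_i$ be the point of $J$ nearest to $y_i$. Then $|y_i-\tilde y_i|\le|e_i|1\{t(\theta_i)\le|e_i|\}$. In both cases the expected number of $i$ with $t(\theta_i)\le a$ is at most $Cq\min(a,L)^3$. By dominated convergence,

$$E\sum(y_i-\tilde y_i)^2\le CqL\,E\{e_1^4\min(|e_1|/L,1)\}=o(qL).$$

By the triangle inequality, it therefore suffices to bound the expectation of $\tilde D=\sum(\tilde y_{(i)}-\theta_{(i)})^2$.

For $x$ inside $J$, put $Z(x)=\#\{i:\theta_i\le x\}-\#\{i:y_i\le x\}$. This is unchanged when $\tilde y_i$ replaces $y_i$. Since $(z-a)^2$ is twice the integral of $|x-a|$ over the interval between $a$ and $z$,

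$$\tilde D=\int_JB(x)\,dx,\qquad B(x)=2\sum|x-\theta_{(i)}|.$$

The sum is over those $i$ for which $x$ separates $\theta_{(i)}$ from $\tilde y_{(i)}$. These $\theta_{(i)}$ are the $|Z(x)|$ parameters nearest to $x$ on one side of it.

*Step 2: moments of $Z$.* For random effects, $EZ=M(x)-EM(x-e_1)$ and $\operatorname{Var}Z\le g*\lambda$, where $g=|1_{[0,\infty)}-G|$.

For fixed effects, the counting function of the parameters is within $\frac12$ of $M$. So the same relations hold up to $O(1)$, with $g=G(1-G)$, which has bounded variation.

In both cases $\int g=\beta$ and $\int a^2g(a)\,da<\infty$. Taylor's formula gives

$$EZ=-\lambda'/2+O(q),\qquad\operatorname{Var}Z\le\beta\lambda+Cq(1+t).$$

Using the analogue of (5.3) for $Z$, we obtain

$$EZ^2\le\lambda'^2/4+\beta\lambda+Cq^2(1+t),\qquad(EZ^4)^{1/4}\le Cq(1+t). \tag{5.7}$$

*Step 3: spacings.* Fix $\eta\in(0,1)$, and let constants depend on $\eta$. For each $x$ there is a random variable $A\ge0$, with $EA^4\le C$, such that for every $j$ the $j$th nearest parameter $\theta$ on either side of $x$, if it exists, satisfies

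$$|M(\theta)-M(x)|\le(1+\eta)j+A. \tag{5.8}$$

For fixed effects take $A=0$. For random effects the $M(\theta_i)$ are iid uniform on $[0,m]$. If (5.8) fails with $a$ in place of $A$, then a binomial count with mean $(1+\eta)j+a$ is less than $j$. By Chernoff's bound this has probability at most $\exp\{-\eta(\eta j+a)/4\}$. Summing over $j$ and the two sides gives $P(A>a)\le Ce^{-\eta a/4}$ for the least admissible $A$.

Since $t$ is concave and nonnegative on $J$, its maximum between $x$ and $z$ controls the average of $t^2$ there. That maximum is at least $\max\{t(x),|z-x|/2\}$. Hence, for $x,z\in J$,

$$|M(z)-M(x)|\ge C^{-1}q\,|z-x|\,\{t(x)^2+|z-x|^2\}.$$

Combine this with (5.8) and $|z-x|\le1+|z-x|^3$. Every parameter occurring in $B(x)$ then lies within distance

$$\Gamma=\frac{C\{1+(|Z|+A)/q\}}{(1+t)^2}$$

of $x$. By (5.7), $(E\Gamma^4)^{1/4}\le C/(1+t)$. In particular,

$$EB(x)\le2E(|Z|\Gamma)\le Cq. \tag{5.9}$$

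*Step 4: the sharp bound.* For a parameter $\theta$ occurring in $B(x)$, Taylor's formula gives

$$\lambda(x)|\theta-x|\le|M(\theta)-M(x)|+Cq(t\Gamma^2+\Gamma^3).$$

Summing over these parameters and using (5.8),

$$\lambda B\le(1+\eta)Z^2+C|Z|\,(1+A+qt\Gamma^2+q\Gamma^3).$$

By Hölder's inequality and (5.7), the last term has expectation at most $Cq^2(1+t)$. Thus, for $t\ge1$,

$$EB(x)\le(1+\eta)\Big\{\frac{\lambda'^2}{4\lambda}+\beta\Big\}+\frac{Cq}t .$$

Integrating, and using (5.9) where $t<1$, we get

$$E\tilde D\le(1+\eta)\Big\{qL\int h'^2+\beta\ell L\Big\}+Cq\log L .$$

Since $\log L=o(L)$ and $\eta$ is arbitrary, the lemma follows. ∎

### 5.4 Proof of Theorem 2

Take $\mu=0$ and $\rho=\sqrt{\gamma^*}$. Put

$$a_i=\theta_i/\sigma_u,\qquad z_i=y_i/\sigma_y=\rho a_i+\sqrt{1-\rho^2}\,e_i,\qquad D'=\sum(z_{(i)}-a_{(i)})^2.$$

Separating out the sample means gives $R_F(\rho)=\sigma_u^2ED'+O(1)$, uniformly in $F$. Also $R_F(\gamma)=1+(m-1)\sigma_y^2(\gamma^2-2\gamma\gamma^o+\rho^2)$, so

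$$R_F(\rho)=1+2(m-1)\sigma_y^2\rho(\rho-\gamma^o),\qquad R_F(\gamma^o)=1+(m-1)\sigma_y^2\{\rho^2-(\gamma^o)^2\}.$$

Since $\gamma^o>0$, it suffices to prove that $\inf_FED'\sim2\log\log m$, with asymptotic equality for normal $F$.

For normal $F$, the variables $a_{(i)}$ and $z_{(i)}$ have the same law. They are nondecreasing functions of the same independent variables, so their covariance is nonnegative. By (3.1),

$$ED'\le2\sum\operatorname{Var}a_{(i)}\le2m\,EW_2^2(\Phi_m,\Phi)\sim2\log\log m .$$

For the lower bound we may assume $ED'\le\log m$. Let $P_a$ and $P_z$ be the laws of $a_1$ and $z_1$. Choosing a rank uniformly at random couples these laws, so $W_2^2(P_a,P_z)\le ED'/m$. Using a common error term gives $W_2(P_z,\Phi)\le\rho W_2(P_a,\Phi)$. The triangle inequality then yields

$$(1-\rho)W_2(P_a,\Phi)\le\sqrt{(\log m)/m}. \tag{5.10}$$

We apply Lemma 3 to the pairs $(a_i,z_i)$. Take $b=0$, let $K$ be a fixed kernel rescaled to $[-\delta,\delta]$ with $\delta=1/\log m$, and let

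$$\Omega=\big\{x:\ \log\log m\le|x|\le\sqrt{(\log m)/2}\big\}.$$

Here $\lambda/m=EK(x-a_1)$, and $V/m$ is the variance of $\xi=\mathcal K(x-a_1)-\mathcal K(x-z_1)$.

Both $K(x-a_1)$ and the bounded variable $\xi$ are Lipschitz in $a_1$, with constant $O(\delta^{-2})$. By (5.10), replacing $P_a$ by $\Phi$ changes $\lambda/m$ and $V/m$ by $O(m^{-1/3})$. Uniformly on $\Omega$, this is $o(\varphi(x)/|x|)$. We may therefore compute these two quantities for normal $a_1$, and by symmetry for $x>0$.

Write $\bar\Phi=1-\Phi$. Since $\delta x\to0$, we have $\lambda/m\sim\varphi(x)$. The variable $\xi$ has mean zero and $|\xi|\le1$. It vanishes unless $\max(a_1,z_1)>x-\delta$. It has modulus one if one of $a_1,z_1$ exceeds $x+\delta$ and the other is below $x-\delta$. Hence

$$2\{\bar\Phi(x+\delta)-P(a_1+z_1>2x)\}\le\operatorname{Var}\xi\le2\bar\Phi(x-\delta).$$

Moreover, $P(a_1+z_1>2x)=\bar\Phi\big(x\sqrt{2/(1+\rho)}\big)=o(\bar\Phi(x))$. It follows that $V/\lambda\sim2/|x|$ uniformly on $\Omega$.

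We may take $n=\sqrt m$, and $k=O(\log m)$. Lemma 3 then gives

$$ED'\ge(1-o(1))\int_\Omega\frac{2\,dx}{|x|}-o(1)=(2-o(1))\log\log m.\qquad∎$$

### 5.5 Proof of Theorem 4

Put $d=m-1\ge6$ and $r=\sqrt T$. By (2.1), the reduction in risk achieved by $\hat\theta^{\,\psi}$ is

$$\mathcal G(\boldsymbol\theta)=E\Big[\frac{\psi(S)}S\{S-T+Q-\psi(S)\}\Big].$$

The law of $S$ is that of $\chi^2_{d+2N}$, where $N$ is Poisson with mean $T/2$. Therefore

$$ES^{-1}=E\frac1{d-2+2N},\qquad E\frac{S-T}S=E\frac{d-4}{d-4+2N},\qquad ES^{-2}=E\frac1{(d-2+2N)(d-4+2N)}.$$

The second expression is at least $(d-4)ES^{-1}$. It also lies between $(d-4)/(T+d-4)$ and $(d-4)/T$. The third is at most $\min\{(d-4)^{-2},T^{-2}\}$. Consequently,

$$ES^{-1}\le\frac1{T+d-4},\qquad ES^{-2}\le\frac{16}{(T+d)^2},\qquad\lim_{T\to\infty}T\,E\frac{S-T}S=d-4. \tag{5.11}$$

For $a\ge0$ define $E_a[\,\cdot\,]=E[\,\cdot\;1\{S>a\}/S]$. We have $\psi\le c$, and $\psi(S)$ is almost surely a positive mixture of the indicators $1\{S>a\}$. Hence domination follows if, for all $a\ge0$ and all $\boldsymbol\theta$,

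$$E_a[S-T+Q]>c\,E_a[1]. \tag{5.12}$$

*Part 1.* The triangle inequality gives $Q\ge(\sqrt S-r)^2$, so $S-T+Q\ge2\sqrt S(\sqrt S-r)$. In polar coordinates, the density of $\sqrt S$ is proportional to

$$x^{d-1}e^{-(x-r)^2/2}\int_{-1}^1e^{-rx(1-v)}(1-v^2)^{(d-3)/2}dv=x^{(d-1)/2}e^{-(x-r)^2/2}\,\omega(x),$$

where $\omega(x)=\int_0^{2x}e^{-ru}\{u(2-u/x)\}^{(d-3)/2}du$ is strictly increasing. Integration by parts gives

$$\int_{\sqrt a}^\infty2(x-r)e^{-(x-r)^2/2}x^{(d-3)/2}\omega(x)\,dx>(d-3)\int_{\sqrt a}^\infty e^{-(x-r)^2/2}x^{(d-5)/2}\omega(x)\,dx .$$

That is, $E_a[2\sqrt S(\sqrt S-r)]>(m-4)E_a[1]$, which proves (5.12).

*Part 2.* We may assume $\varepsilon<\kappa_0$. If $a\ge T+c$, then (5.12) is immediate, so let $a<T+c$. All estimates below are uniform in $a$ and $\boldsymbol\theta$.

The variables $1\{S>a\}$ and $1/S$ have nonpositive covariance. Hence $P(S>a)\ge(T+d-4)E_a[1]$ by (5.11), which is equivalent to

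$$E_a[S-T]\ge(m-5)E_a[1]. \tag{5.13}$$

Next, $S$ has mean $T+d$ and variance $2d+4T$. It is distributed as a sum of $d$ iid copies of $(\sqrt{T/d}+e_1)^2$, whose standardized third absolute moment is bounded uniformly in $T$ and $d$. Since $a\le T+d+O(m^{1/3})$, the Berry–Esseen theorem gives $P\{a<S\le2(T+d)\}\ge\frac13$ for large $m$. Thus

$$E_a[1]\ge\frac1{6(T+d)}. \tag{5.14}$$

Sorting and centering are contractions, so $\sqrt Q$ is a 1-Lipschitz function of the errors. By the Gaussian Poincaré inequality its variance is at most one, and hence $E\sqrt Q\ge\sqrt{w_m-2}$. Put $v_m=(\kappa_0-\varepsilon/2)m^{1/3}$. By Theorem 3 and Chebyshev's inequality,

$$p_m:=\sup_{\boldsymbol\theta}P(Q<v_m)\to0.$$

The Cauchy–Schwarz inequality, (5.11) and (5.14) give

$$E_a[1\{Q<v_m\}]\le\frac{4\sqrt{p_m}}{T+d}\le24\sqrt{p_m}\,E_a[1].$$

Therefore $E_a[Q]\ge(1-o(1))v_mE_a[1]$. Adding (5.13) proves (5.12) for large $m$.

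*Part 3.* Fix $m$. Choose $\boldsymbol\theta'\in\mathbb R^{m-1}$ at which the naive estimator has risk $w'<c-m+5$. Let $\boldsymbol\theta=(\boldsymbol\theta',t)$ with $t\to\infty$, so that $T$ runs through all large values.

Almost surely $T/S\to1$, and $y_m$ is eventually the largest observation. Thus $Q$ converges almost surely to a variable with mean $w'+1-1=w'$. Also $Q\le\|\mathbf e\|^2$, and $T/S$ is bounded in $L^2$ by (5.11). Uniform integrability and (5.11) therefore give

$$T\,\mathcal G(\boldsymbol\theta)=c\,(m-5+w'-c)+\mathcal E(r)+o(1),$$

where

$$\mathcal E(r)=E\Big[\frac TS\{\psi(S)-\psi(T)\}(S-T)\Big]\ge0 .$$

The leading term is negative, so it remains to show that $\liminf_{r\to\infty}\mathcal E(r)=0$.

We have $|\sqrt S-r|\le\|\mathbf e\|$. By the Cauchy–Schwarz inequality and the normal tail bound, the event $\|\mathbf e\|>r/2$ contributes $o(1)$ to $\mathcal E(r)$. On its complement, $T/S\le4$ and $|S-T|\le3r\|\mathbf e\|$. Thus $\mathcal E(r)\le12\,r\,j(r)+o(1)$, where

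$$j(r)=E\Big[\|\mathbf e\|\,\big\{\psi\big((r+\|\mathbf e\|)^2\big)-\psi\big((r-\|\mathbf e\|)_+^2\big)\big\}\Big].$$

Since $\psi$ is nondecreasing with values in $[0,c]$, we have $\int_0^\infty j(r)\,dr\le2c\,E\|\mathbf e\|^2<\infty$. Hence $\liminf rj(r)=0$, and $\mathcal G(\boldsymbol\theta)<0$ for some $t$. The last assertion of Part 3 follows from Theorem 3. ∎
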